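\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\SVD}{{\rm SVD}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\tk}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{ISLET Revisited: A Short Proof of Sharp Optimality in\\ Low-rank Tensor Regression via a Secant Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
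Zhang, Luo, Raskutti, and Yuan showed that their importance sketching estimator, ISLET, attains the minimax error of low Tucker rank tensor regression under Gaussian design, including the leading constant. We give a short, self-contained proof of this theorem. Its main tool is an elementary inequality for the difference of two low-rank tensors. Used once, the inequality bounds the signal lost by sketching; used again, it bounds the cost of assembling the final estimate. The initialization is exactly a spiked tensor problem, and one matrix perturbation lemma handles both its spectral start and its iterations. The argument covers all dimensions and ranks, removes the condition number from the sample size requirement, and gives a smaller remainder term.
\end{abstract}

\section{Introduction}

Regression on tensor covariates is a standard tool for multiway data such as brain images \cite{KB,ZLZ}. The coefficient tensor typically has many more entries than there are observations, so estimation must rely on structure such as low Tucker rank. Statistically, one hopes to pay only the least squares error for each degree of freedom. Computationally, one hopes to avoid rank-constrained least squares, which is nonconvex.

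Zhang, Luo, Raskutti, and Yuan \cite{ISLET} achieved both goals with \emph{Importance Sketching Low-rank Estimation for Tensors} (ISLET). Their estimator is simple, but its analysis is long and relies on a perturbation theory developed in a separate paper. Here we give a short analysis of the same estimator.

\subsection{Problem Statement}

We observe
\begin{equation}\label{eq:model}
y_j=\langle \cX_j,\cA\rangle+\varepsilon_j,\qquad j=1,\ldots,n,
\end{equation}
where $\cA\in\R^{p_1\times p_2\times p_3}$ has Tucker rank $(r_1,r_2,r_3)$. The entries of the $\cX_j$ are i.i.d.\ $N(0,1)$, and the $\varepsilon_j$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the design. The sample is split into batches of sizes $n_1$ and $n_2$. With $A_k$ the mode-$k$ matricization of $\cA$, put
\begin{gather*}
p=\max_k p_k,\qquad r=\max_k r_k,\qquad m=r_1r_2r_3+\sum_{k}(p_k-r_k)r_k,\qquad q=\sum_k p_kr_k,\\
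\wt\sigma^2=\|\cA\|_\HS^2+\sigma^2,\qquad \lambda_0=\min_k\sigma_{r_k}(A_k),\qquad \kappa=\max_k\|A_k\|/\sigma_{r_k}(A_k).
\end{gather*}
The main theorem on ISLET \cite[Theorem 4]{ISLET} states that if $n_1\wedge n_2\ge C\wt\sigma^2(p^{3/2}+\kappa pr)/\lambda_0^2$, then with probability at least $1-p^{-C_4}$,
\begin{equation}\label{eq:original}
\|\wh\cA-\cA\|_\HS^2\le\frac{m}{n_2}\Big(\sigma^2+\frac{C_1\wt\sigma^4mp}{n_1^2\lambda_0^2}\Big)\Bigg(1+C_2\sqrt{\frac{\log p}{m}}+C_3\sqrt{\frac{m\wt\sigma^2}{(n_1\wedge n_2)\lambda_0^2}}\Bigg).
\end{equation}
We prove this theorem and the matching lower bound \cite[Theorem 5]{ISLET}. The results of \cite{ISLET} under group sparsity concern a different algorithm and are not treated here.

\subsection{Our Contributions}

\begin{Theorem}[Sharp optimality of ISLET: informal]
The bound \eqref{eq:original} holds for all dimensions and ranks, even if $\kappa$ is deleted from the sample size condition. No estimator has maximum risk below $m\sigma^2/n$.
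\end{Theorem}

Theorems \ref{th:upper} and \ref{th:lower} are the formal statements. The proof of the upper bound rests on three simplifications.

First, all the tensor geometry follows from one observation. If $\Pi$ projects onto the column space of a matrix $F$, and $\Pi'$ onto the row space of a matrix $H$, then
\[
(I-\Pi)(F-H)(I-\Pi')=0.
\]
This gives the \emph{secant inequality} \eqref{eq:secant}: the difference of two low-rank tensors that are aligned with the sketching directions lies almost entirely in the sketching subspace. It replaces the eight-term error analysis in \cite[Theorem 2]{ISLET}, the perturbation bound for products with matrix inverses in \cite[Lemma 3]{ISLET}, and the seven-term residual analysis in \cite[Lemma 9]{ISLET}.

Second, both stages of ISLET have exact distributional descriptions. The covariance tensor is a scalar multiple of $\cA$ plus a scalar multiple of a standard Gaussian tensor. The least squares error is a Gaussian vector divided by a $\chi$ variable. No matrix Bernstein inequality is needed.

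Third, one short lemma on Gram matrices (Lemma \ref{lm:svd}) controls both the start and the updates of the higher-order orthogonal iteration (HOOI). We therefore import no theorem on HOOI or on singular subspace perturbation. Beyond textbook facts, the upper bound quotes only the tail bound \eqref{eq:gauss} for the singular values of a Gaussian matrix.

\subsection{Related Literature}

The estimator, the bound \eqref{eq:original}, and the idea of treating the signal outside the sketch as additional noise are due to \cite{ISLET}. So is the idea behind the lower bound, which is to place a Gaussian prior around a very large low-rank tensor.

The closest later work interprets importance sketching geometrically. Luo, Huang, Li, and Zhang \cite{RISRO} identified the matrix version with a Riemannian Gauss--Newton step followed by a retraction, the orthographic retraction of \cite{AM}. Luo and Zhang \cite{RGN,TOT} developed the tangent space approach for tensors. Analyses of this kind use curvature estimates \cite{KL,WCCL}, which bound the normal part of a secant by its squared length over $\lambda_0$. Our secant inequality is a relative of these estimates, phrased in terms of angles. The distinction matters here, since the squared length would put $m^2$ in place of $mp$ in \eqref{eq:original}. The error bounds of \cite{RGN,TOT}, like those for the gradient methods in \cite{HWZ,CDXY}, are optimal in rate but do not identify the constant.

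For HOOI \cite{DDV}, we follow the contraction scheme of Zhang and Xia \cite{ZX} and of Luo, Raskutti, Yuan, and Zhang \cite{HOOI}. Lemma \ref{lm:svd}(a) is a variant of the one-sided perturbation bound of Cai and Zhang \cite{CZ}, and Lemma \ref{lm:svd}(b) is essentially the projection bound of Luo, Han, and Zhang \cite{LHZ}. Splitting a Gaussian design along the signal is a familiar device \cite{PVY}, and a blockwise form appears in \cite{ISLET}. Lemma \ref{lm:net} is the standard net argument for multilinear forms (cf.\ \cite{TS}), and Lemma \ref{lm:ols} is classical. All three lemmas are proved below.

\subsection{Organization}

Section \ref{sec:procedure} fixes notation and recalls ISLET. Section \ref{sec:oracle} states the deterministic bounds and Section \ref{sec:regression} the results for Gaussian design. The theorems are proved in Appendix \ref{sec:proofs} and the lemmas in Appendix \ref{sec:lemmas}.

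\section{The Procedure: ISLET}\label{sec:procedure}

\subsection{Notation and Preliminaries}

We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_\HS$ for the entrywise Euclidean norms of matrices and tensors. The matrix $\SVD_r(M)$ consists of $r$ leading left singular vectors of $M$. All projections are orthogonal, and $\Pi^\perp=I-\Pi$. If $U$ has orthonormal columns, $U_\perp$ completes it to an orthogonal matrix.

The mode-$k$ matricization of a tensor $\cF$ is $F_k=\mathcal M_k(\cF)$. For matrices $L_1,L_2,L_3$, set $L_{-1}=L_3\otimes L_2$, $L_{-2}=L_3\otimes L_1$, and $L_{-3}=L_2\otimes L_1$. The tensor $\tk{\cF;L_1,L_2,L_3}$ is the one whose matricizations are $L_kF_kL_{-k}^\top$. Let $U_k$ and $W_k$ be orthonormal bases of the column and row spaces of $A_k$, and let $P_k=U_kU_k^\top$. Note that $P_{-k}W_k=W_k$.

Put $r_{-k}=r_1r_2r_3/r_k$. Tucker ranks satisfy $r_k\le p_k\wedge r_{-k}$, so $p_kr_k\le m$ and
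\begin{equation}\label{eq:dims}
p\le q\le 3(m\wedge pr),\qquad r_{-k}\le r^2\le q,\qquad m\le 2rq\le 2q\wt\sigma^2/\lambda_0^2 .
\end{equation}

We use the following bound \cite[Corollary 5.35]{V}. Let $G$ be an $a\times b$ standard Gaussian matrix, $x>0$, and $h=\sqrt a+\sqrt{2x}$. With probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:gauss}
\max_{\|u\|=1}\big|\,\|G^\top u\|-\sqrt b\,\big|\le h,\qquad\text{and hence}\qquad \|GG^\top-bI\|\le 2h\sqrt b+h^2 .
\end{equation}
The case $a=1$ is a tail bound for the $\chi_b$ distribution.

\subsection{Regular Low-rank Tensor Recovery}

The sample-splitting estimator of \cite{ISLET} is defined as follows.

\begin{enumerate}[label=Step \arabic*,leftmargin=*]
\item (Sketching directions) From the first batch form $\wt\cA=n_1^{-1}\sum_jy_j\cX_j$ and run HOOI. That is, start from $\wt U_k=\SVD_{r_k}(\wt A_k)$, and in each sweep replace $\wt U_k$ by $\SVD_{r_k}(\wt A_k\wt U_{-k})$ for $k=1,2,3$. After the last sweep, let $\wt V_k$ be the $r_{-k}\times r_k$ orthonormal factor in the QR decomposition of $(\wt U_k^\top\wt A_k\wt U_{-k})^\top$. Put
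\[
\wt W_k=\wt U_{-k}\wt V_k,\qquad \wt P_k=\wt U_k\wt U_k^\top,\qquad \wt R_k=\wt W_k\wt W_k^\top .
\]

\item (Sketched regression) Let $T$ be the space of tensors of the form
\begin{equation}\label{eq:T}
\tk{\cB;\wt U_1,\wt U_2,\wt U_3}+\sum_{k=1}^3\mathcal M_k^{-1}\big(\wt U_{k\perp}D_k\wt W_k^\top\big),
\end{equation}
with $\cB\in\R^{r_1\times r_2\times r_3}$ and $D_k\in\R^{(p_k-r_k)\times r_k}$. Let $\wh\cG$ minimize $\sum_j(y_j-\langle\cX_j,\cG\rangle)^2$ over $\cG\in T$, where the sum runs over the second batch. Denote its coordinates by $\wh\cB,\wh D_1,\wh D_2,\wh D_3$.

\item (Assembly) Output
\[
\wh\cA=\tk{\wh\cB;\wh L_1,\wh L_2,\wh L_3},\qquad \wh L_k=\wt U_k+\wt U_{k\perp}\wh D_k(\wh B_k\wt V_k)^{-1}.
\]
\end{enumerate}

The four summands in \eqref{eq:T} are orthogonal, so $(\cB,D_1,D_2,D_3)$ are orthonormal coordinates on $T$, and $\dim T=m$. For any tensor $\cF$, the coordinates of its projection $P_T\cF$ satisfy
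\begin{equation}\label{eq:coord}
\cB=\tk{\cF;\wt U_1^\top,\wt U_2^\top,\wt U_3^\top},\qquad D_k=\wt U_{k\perp}^\top F_k\wt W_k,\qquad B_k\wt V_k=\wt U_k^\top F_k\wt W_k .
\end{equation}
In particular, the coordinates of $P_T\cX_j$ are the importance sketching covariates of \cite{ISLET}.

\section{Oracle Inequalities}\label{sec:oracle}

We measure the errors of the column and row sketching directions separately, by
\[
\theta_U=\max_k\|\wt P_k^\perp U_k\|,\qquad \theta_W=\max_k\|W_k^\top\wt R_k^\perp\| .
\]
The next theorem is deterministic and assumes nothing about the design or the noise.

\begin{Theorem}[Oracle inequalities for sketching and assembly]\label{th:oracle}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\cA^0$ is any scalar multiple of $\tk{\wt\cA;\wt P_1,\wt P_2,\wt P_3}$, then
\[
\|P_T^\perp\cA\|_\HS^2\le 3\theta_U^2\,\|\cA-\cA^0\|_\HS^2 .
\]
\item If each $\wh B_k\wt V_k$ is invertible and $\rho=\max_k\|\wh D_k(\wh B_k\wt V_k)^{-1}\|$, then
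\[
\big(1-3(\rho+\theta_W)^2\big)\,\|\wh\cA-\cA\|_\HS^2\le\|\wh\cG-P_T\cA\|_\HS^2 .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix \ref{sec:proof-oracle}, where the secant inequality is applied to the pairs $(\cA,\cA^0)$ and $(\wh\cA,\cA)$.
\end{proof}

By (b), the relative cost of assembly is quadratic in the angles when these are small. The corresponding cost in \cite[Theorem 2]{ISLET} is linear.

\section{Low-rank Tensor Regression via ISLET}\label{sec:regression}

\begin{Theorem}[Upper bound]\label{th:upper}
For every $\beta>0$ there are constants $C_0$ and $C$, depending only on $\beta$, with the following property. In model \eqref{eq:model}, suppose that HOOI makes at least $1+\log r$ sweeps and that
\begin{equation}\label{eq:n}
n_1\ge C_0\wt\sigma^2(p^{3/2}+q)/\lambda_0^2,\qquad n_2\ge C_0\wt\sigma^2q/\lambda_0^2 .
\end{equation}
Then with probability at least $1-p^{-\beta}$, the estimator $\wh\cA$ is well defined and
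\begin{equation}\label{eq:main}
\|\wh\cA-\cA\|_\HS^2\le\frac m{n_2}\Big(\sigma^2+\frac{C\wt\sigma^4mp}{n_1^2\lambda_0^2}\Big)\Bigg(1+C\sqrt{\frac{\log p}m}+\frac{Cq\wt\sigma^2}{(n_1\wedge n_2)\lambda_0^2}\Bigg).
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix \ref{sec:proof-upper}.
\end{proof}

\begin{Remark}[Comparison with the original theorem]
Theorem \ref{th:upper} contains \cite[Theorem 4]{ISLET}. Since $q\le3pr\le3\kappa pr$, the hypothesis of that theorem implies \eqref{eq:n}. The ratio $q\wt\sigma^2/((n_1\wedge n_2)\lambda_0^2)$ is at most $1$, hence at most its square root. Together with $q\le3m$, this shows that \eqref{eq:main} implies \eqref{eq:original}.
\end{Remark}

\begin{Remark}[Large ranks]
Step 2 of the original proof bounds a term $\sqrt{r_{-k}}$ by $C\sqrt{p_k}$, a restriction absent from the statement of the theorem. We need no such restriction, because Lemma \ref{lm:svd} sees the noise Gram matrix only modulo multiples of the identity.
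\end{Remark}

\begin{Theorem}[Minimax lower bound]\label{th:lower}
Let $\sigma>0$. With the supremum taken over all $\cA$ of Tucker rank at most $(r_1,r_2,r_3)$,
\[
\inf_{\wh\cA}\sup_{\cA}\mathbb E\|\wh\cA-\cA\|_\HS^2\ge
\begin{cases}m\sigma^2/(n-m-1),&n>m+1,\\ +\infty,&n\le m+1.\end{cases}
\]
\end{Theorem}
\begin{proof}
See Appendix \ref{sec:proof-lower}.
\end{proof}

Suppose that $p\to\infty$, $n_2/n\to1$, $q\wt\sigma^2=o(n_1\lambda_0^2)$, and $\wt\sigma^4mp=o(\sigma^2n_1^2\lambda_0^2)$. Then the right side of \eqref{eq:main} is $(1+o(1))m\sigma^2/n$, which matches Theorem \ref{th:lower}.

\section{Discussion}

The sharp constant has a simple explanation. Least squares on an $m$-dimensional subspace costs about $m\sigma^2/n$. Assembly leaves the component in that subspace unchanged, and the final error is a secant nearly parallel to the subspace. By the Pythagorean theorem, assembly is almost free.

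As in the formal theorem of \cite{ISLET}, the upper bound holds with high probability and for the sample-splitting estimator. Our argument does not cover the version of ISLET that uses the same observations in both stages.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:oracle}}\label{sec:proof-oracle}

\paragraph{Step 1 (The secant inequality).}
Let $\cF,\cH$ be tensors and $\Delta=\cF-\cH$. Let $\Pi_k$ project onto the column space of $F_k$, and $\Pi_k'$ onto the row space of $H_k$. We claim that
\begin{equation}\label{eq:secant}
\|P_T^\perp\Delta\|_\HS^2\le\sum_{k=1}^3\|\wt P_k^\perp\Delta_k\wt R_k^\perp\|_F^2\le\sum_{k=1}^3\big(\|\wt P_k^\perp\Pi_k\|+\|\Pi_k'\wt R_k^\perp\|\big)^2\,\|\Delta\|_\HS^2 .
\end{equation}

For the first inequality, split $\Delta$ into orthogonal blocks by applying either $\wt P_k$ or $\wt P_k^\perp$ in each mode. The block with no $\perp$ lies in $T$, and the blocks with two or more are orthogonal to $T$. Now
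\[
\|\wt P_k^\perp\Delta_k\wt R_k^\perp\|_F^2=\|\wt P_k^\perp\Delta_k(\wt P_{-k}-\wt R_k)\|_F^2+\|\wt P_k^\perp\Delta_k(I-\wt P_{-k})\|_F^2 .
\]
The first term is the part, orthogonal to $T$, of the block with $\perp$ in mode $k$ only. The second collects the blocks with $\perp$ in mode $k$ and in some other mode. So the sum over $k$ counts every component of $P_T^\perp\Delta$ at least once.

For the second inequality, $(I-\Pi_k)\Delta_k(I-\Pi_k')=0$ gives $\Delta_k=\Pi_k\Delta_k+\Pi_k^\perp\Delta_k\Pi_k'$. Multiply by $\wt P_k^\perp$ on the left and $\wt R_k^\perp$ on the right, and use the triangle inequality.

\paragraph{Step 2 (Sketching).}
Take $(\cF,\cH)=(\cA,\cA^0)$. We have $\cA^0\in T$, and the rows of $A_k^0$ lie in the span of $\wt W_k$. Thus $P_T^\perp\Delta=P_T^\perp\cA$ and $\Pi_k'\wt R_k^\perp=0$, and \eqref{eq:secant} gives (a).

\paragraph{Step 3 (Assembly).}
Since $\wt U_k^\top\wh L_k=I$,
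\[
\tk{\wh\cA;\wt U_1^\top,\wt U_2^\top,\wt U_3^\top}=\wh\cB,\qquad \wt U_{k\perp}^\top\wh A_k\wt W_k=\wt U_{k\perp}^\top\wh L_k\wh B_k\wt V_k=\wh D_k .
\]
By \eqref{eq:coord}, this says $P_T\wh\cA=\wh\cG$. Take $(\cF,\cH)=(\wh\cA,\cA)$. Every vector in the column space of $\wh A_k$ has the form $\wh L_kv$, and $\|\wt P_k^\perp\wh L_kv\|\le\rho\|v\|\le\rho\|\wh L_kv\|$. Hence $\|\wt P_k^\perp\Pi_k\|\le\rho$, while $\|\Pi_k'\wt R_k^\perp\|\le\theta_W$. By \eqref{eq:secant},
\[
\|\Delta\|_\HS^2=\|P_T\Delta\|_\HS^2+\|P_T^\perp\Delta\|_\HS^2\le\|\wh\cG-P_T\cA\|_\HS^2+3(\rho+\theta_W)^2\|\Delta\|_\HS^2,
\]
which is (b). \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{sec:proof-upper}

We may assume $p\ge2$. Rescaling the responses rescales $\wh\cA$ by the same factor, so we may also assume $\lambda_0=1$. Set
\[
x=(\beta+6)\log p,\qquad\tau=\frac{\wt\sigma}{\sqrt{n_1}},\qquad \epsilon=\tau\sqrt p,\qquad\delta=\tau\sqrt q,\qquad\eta=\wt\sigma\sqrt{\frac q{n_1\wedge n_2}} .
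\]
By \eqref{eq:dims}, $\epsilon\le\delta\le\eta$ and $\delta\le\sqrt{3r}\,\epsilon$. By \eqref{eq:n}, both $\eta^2$ and $\tau^2p^{3/2}$ are at most $1/C_0$. The constants $C$ below depend only on $\beta$, and $C_0$ is chosen last, large enough for all the smallness claims. Note that $x\le Cp$.

\paragraph{Step 1 (The covariance tensor is a spiked tensor).}
Let $y$ be the response vector of the first batch and $v={\rm vec}(\cA)$. Given $y$, the $\cX_j$ of this batch are independent Gaussians with means $y_j\cA/\wt\sigma^2$ and covariance $I-vv^\top/\wt\sigma^2$. Thus $n_1\wt\cA/\|y\|$ is conditionally Gaussian with mean $\|y\|\cA/\wt\sigma^2$ and the same covariance. Subtract the mean and add $\zeta\cA/\wt\sigma$, where $\zeta\sim N(0,1)$ is independent of all the data. The result
\[
\cZ=\frac{n_1}{\|y\|}\wt\cA-\frac{\nu}{\wt\sigma}\cA,\qquad\text{where }\nu=\frac{\|y\|}{\wt\sigma}-\zeta,
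\]
is a standard Gaussian tensor. Since $\|y\|/\wt\sigma\sim\chi_{n_1}$ and $n_1\ge C_0p$, we have $\nu\ge\sqrt{n_1}/2$ with probability at least $1-3e^{-x}$. On this event,
\[
\wt\cA\ \text{ is a positive multiple of }\ \cA+\cE,\qquad\text{where }\cE=(\wt\sigma/\nu)\cZ\ \text{ and }\ \wt\sigma/\nu\le2\tau .
\]
The multiple does not affect the sketching directions, so we analyze HOOI on $\cA+\cE$.

Apply \eqref{eq:gauss} to the standard Gaussian matrices $Z_kW_k$, $Z_k$, and $Z_kU_{-k}$. They have $p_k$ rows and at most $p$, $p^2$, and $q$ columns, respectively. Writing $\|M\|_\circ=\min_{t\in\R}\|M-tI\|$, we obtain
\begin{equation}\label{eq:fixed}
\|E_kW_k\|\le C\epsilon,\qquad\|E_kE_k^\top\|_\circ\le C\tau^2p^{3/2},\qquad\|E_kP_{-k}E_k^\top\|_\circ\le C\epsilon\delta .
\end{equation}
Next apply Lemma \ref{lm:net} to $\cZ$. The choice $s_k=1$ and $s_j=2r_j$ for $j\ne k$ has $d\le6q$, and the choice $s_j=r_j$ for all $j$ has $d\le4m$. Hence
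\begin{align}
\|E_k\Pi_{-k}\|&\le C\delta&&\text{for all projections $\Pi_j$ of rank at most $2r_j$},\label{eq:unif-op}\\
\|\tk{\cE;\Pi_1,\Pi_2,\Pi_3}\|_\HS&\le C\tau\sqrt m&&\text{for all projections $\Pi_j$ of rank at most $r_j$}.\label{eq:unif-hs}
\end{align}
By a union bound, all the events of this step hold for $k=1,2,3$ with probability at least $1-25e^{-x}$; independence of $\nu$ and $\cZ$ is not needed. Steps 2 and 3 are deterministic on these events.

\paragraph{Step 2 (HOOI contracts).}
Call $\|\wt P_k^\perp A_k\|$ the \emph{error} of a current factor $\wt U_k$. Since $\lambda_0=1$, it bounds $\|\wt P_k^\perp U_k\|=\|\wt P_k-P_k\|$. Every factor computed by HOOI has the form $\SVD_{r_k}((A_k+E_k)Q)$ for a projection $Q$, as in Lemma \ref{lm:svd}.

At the start $Q=I$. By Lemma \ref{lm:svd}(a) and \eqref{eq:fixed}, the initial errors are at most $C(\epsilon+\tau^2p^{3/2})\le1/4$.

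In an update of mode $k$, $Q=\wt P_{-k}$. Suppose the two factors used have errors at most $e\le1/4$, and put $J=Q-P_{-k}$. Then $\|J\|\le2e$, so $\|Q^\perp W_k\|=\|JW_k\|\le 2e\le1/2$. Also $J=\Pi_{-k}J\Pi_{-k}$, where $\Pi_j$ projects onto the span of $[U_j\ \wt U_j]$. By \eqref{eq:fixed} and \eqref{eq:unif-op},
\begin{align*}
\|E_kQW_k\|&\le\|E_kW_k\|+\|E_kJ\|\le C(\epsilon+\delta e)\le1/8,\\
\|E_kQE_k^\top\|_\circ&\le\|E_kP_{-k}E_k^\top\|_\circ+\|E_kJE_k^\top\|\le C\delta(\epsilon+\delta e).
\end{align*}
By Lemma \ref{lm:svd}(a), the new error is at most $C_*(\epsilon+\delta e)$ for a constant $C_*$.

Take $C_0$ so large that $C_*\delta\le1/8$. By induction, all errors remain at most $1/4$, and after $t$ sweeps they are at most $2C_*\epsilon+(C_*\delta)^t$. For $t\ge1+\log r$ we have $(C_*\delta)^t\le C_*\sqrt{3r}\,\epsilon\,8^{1-t}\le C\epsilon$. So the final factors satisfy
\begin{equation}\label{eq:thetaU}
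\theta_U\le\max_k\|\wt P_k^\perp A_k\|\le C\epsilon .
\end{equation}

\paragraph{Step 3 (The lost signal and the row directions).}
Apply Lemma \ref{lm:svd}(b) to the last update of mode $k$. By \eqref{eq:unif-hs}, $\|\wt P_k^\perp A_k\|_F\le C\tau\sqrt m$. Let $\cA^0=\tk{\cA+\cE;\wt P_1,\wt P_2,\wt P_3}$. Projecting one mode at a time gives
\[
\|\cA-\cA^0\|_\HS\le\sum_k\|\wt P_k^\perp A_k\|_F+\|\tk{\cE;\wt P_1,\wt P_2,\wt P_3}\|_\HS\le C\tau\sqrt m .
\]
Theorem \ref{th:oracle}(a) and \eqref{eq:thetaU} now yield
\begin{equation}\label{eq:lost}
\|P_T^\perp\cA\|_\HS^2\le C\tau^4mp .
\end{equation}

Write $\wt U_k^\top A_k=K_kW_k^\top$ with $K_k=\wt U_k^\top A_kW_k$. This square matrix satisfies $\sigma_{\min}(K_k)\ge1-\|\wt P_k^\perp A_k\|\ge3/4$. With $Q=\wt P_{-k}$ formed from the final factors, the definition of $\wt W_k$ gives $\wt U_k^\top(A_k+E_k)Q\wt R_k^\perp=0$. Therefore
\[
W_k^\top\wt R_k^\perp=W_k^\top Q^\perp\wt R_k^\perp-K_k^{-1}\wt U_k^\top E_kQ\wt R_k^\perp .
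\]
The first term has norm at most $2\theta_U$, and \eqref{eq:unif-op} bounds the second. Thus
\begin{equation}\label{eq:thetaW}
\theta_W\le C\delta .
\end{equation}

\paragraph{Step 4 (Least squares).}
Condition on the first batch and on $\zeta$, which fixes $T$. In the second batch,
\[
y_j=\langle P_T\cX_j,P_T\cA\rangle+\wt\varepsilon_j,\qquad\wt\varepsilon_j=\langle\cX_j,P_T^\perp\cA\rangle+\varepsilon_j .
\]
The $\wt\varepsilon_j$ are i.i.d.\ $N(0,\wh\sigma^2)$ and independent of the $P_T\cX_j$, where $\wh\sigma^2=\sigma^2+\|P_T^\perp\cA\|_\HS^2\le\wt\sigma^2$. By \eqref{eq:dims}, $m/n_2\le2\eta^2<1$. Lemma \ref{lm:ols} allows us to write
\[
\Xi:=\wh\cG-P_T\cA=\wh\sigma\,\cN/\omega,
\]
with $\cN$ standard Gaussian in $T$ and $\omega\sim\chi_{n_2-m+1}$. By \eqref{eq:coord}, each $N_k\wt W_k$ is a $p_k\times r_k$ standard Gaussian matrix. So by \eqref{eq:gauss}, with probability at least $1-10e^{-x}$,
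\[
\|\cN\|_\HS\le\sqrt m+C\sqrt{\log p},\qquad\omega\ge\sqrt{n_2-m}-C\sqrt{\log p},\qquad\max_k\|N_k\wt W_k\|\le C\sqrt p .
\]
As $\log p\le m$, the middle bound gives $\omega/\sqrt{n_2}\ge1-2\eta^2-C\eta\sqrt{(\log p)/m}\ge1/2$. Hence
\begin{equation}\label{eq:ls}
\|\Xi\|_\HS^2\le\frac{m\wh\sigma^2}{n_2}\Big(1+C\sqrt{\frac{\log p}m}+C\eta^2\Big),\qquad\max_k\|\Xi_k\wt W_k\|\le C\eta .
\end{equation}

Since $\wh\cG=P_T(\cA+\Xi)$, formula \eqref{eq:coord} reads
\[
\wh B_k\wt V_k=K_kW_k^\top\wt W_k+\wt U_k^\top\Xi_k\wt W_k,\qquad\wh D_k=\wt U_{k\perp}^\top(A_k+\Xi_k)\wt W_k .
\]
By \eqref{eq:thetaW} and \eqref{eq:ls}, $\sigma_{\min}(\wh B_k\wt V_k)\ge\frac34\sqrt{1-\theta_W^2}-C\eta\ge\frac12$. By \eqref{eq:thetaU} and \eqref{eq:ls}, $\|\wh D_k\|\le C\eta$. So $\wh\cA$ is well defined and $\rho+\theta_W\le C\eta$. Theorem \ref{th:oracle}(b) gives
\[
\|\wh\cA-\cA\|_\HS^2\le(1+C\eta^2)\|\Xi\|_\HS^2 .
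\]
Inserting \eqref{eq:ls} and then \eqref{eq:lost} proves \eqref{eq:main}. The total failure probability is at most $35e^{-x}\le p^{-\beta}$. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:proof-lower}

Fix a tensor $\cA^*=\tk{\cS;U_1,U_2,U_3}$ of Tucker rank $(r_1,r_2,r_3)$. Let $T^*$ be the $m$-dimensional space \eqref{eq:T} built from its own singular subspaces $U_k,W_k$. The rows of $S_kU_{-k}^\top$ span the same space as $W_k$, so every $\cG\in T^*$ can be written as
\[
\cG=\tk{\cB;U_1,U_2,U_3}+\tk{\cS;F_1,U_2,U_3}+\tk{\cS;U_1,F_2,U_3}+\tk{\cS;U_1,U_2,F_3},
\]
with $\cB$ and the matrices $F_k$ linear in $\cG$. The tensor
\[
\cA^{(t)}=\tk{t\cS+\cB;\,U_1+F_1/t,\,U_2+F_2/t,\,U_3+F_3/t}
\]
belongs to the parameter class, and $\cA^{(t)}-(t\cA^*+\cG)\to0$ as $t\to\infty$.

Give $\cG$ i.i.d.\ $N(0,s^2)$ coordinates, and use the truncated loss $\|\cdot\|_\HS^2\wedge K$, which is bounded and Lipschitz. The Kullback--Leibler divergence between the data laws at $\cA$ and $\cA'$ is $n\|\cA-\cA'\|_\HS^2/(2\sigma^2)$. By Pinsker's inequality, the risk is therefore a bounded Lipschitz function of the parameter, uniformly over estimators. By dominated convergence, the Bayes risks for the priors $\cA^{(t)}$ and $t\cA^*+\cG$ differ by $o(1)$ as $t\to\infty$. The first of them is at most the minimax risk.

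Under the second prior, the posterior of the coordinates of $\cG$ is Gaussian with covariance $\Sigma=(X^\top X/\sigma^2+I/s^2)^{-1}$, where $X$ is an $n\times m$ standard Gaussian matrix. Anderson's inequality \cite{And} states that $\mathbb P(\|\xi+v\|>u)\ge\mathbb P(\|\xi\|>u)$ for every centered Gaussian vector $\xi$ and all fixed $v,u$. So for every $t$ the second Bayes risk equals $\mathbb E[(g^\top\Sigma g)\wedge K]$, with $g\sim N(0,I_m)$ independent of $X$.

Let $t$, $K$, and $s$ tend to infinity in this order, using monotone convergence for the last two. If $n<m$, then $X^\top X$ is singular and the limit is infinite. Otherwise, by Lemma \ref{lm:ols}, the limit is $\sigma^2\,\mathbb E\,{\rm tr}(X^\top X)^{-1}=m\sigma^2\,\mathbb E[1/\chi^2_{n-m+1}]$. This equals $m\sigma^2/(n-m-1)$ if $n>m+1$ and is infinite otherwise. \qed

\section{Technical Lemmas}\label{sec:lemmas}

The first lemma describes the singular subspace computed from a noisy matrix after projecting its rows. Recall that $\|M\|_\circ=\min_t\|M-tI\|$. We also use the norm
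\[
\|M\|_{(r)}=\Big(\sum_{i\le r}\sigma_i^2(M)\Big)^{1/2}=\max\{\|PM\|_F:\ P\text{ is a projection of rank at most }r\}.
\]

\begin{Lemma}[One-sided perturbation]\label{lm:svd}
Let $A$ be a matrix of rank $r$ with $\sigma_r(A)\ge1$, and let $W$ be an orthonormal basis of its row space. Let $E$ be a matrix of the same size and $Q$ a projection with $\|Q^\perp W\|\le1/2$. Let $\Pi$ project onto the orthogonal complement of $\SVD_r((A+E)Q)$.
\begin{enumerate}[label=(\alph*)]
\item If $a=\|EQW\|\le1/8$ and $b=\|EQE^\top\|_\circ$, then $\|\Pi A\|\le20(a+b)$.
\item $\|\Pi A\|_F\le4\|EQ\|_{(r)}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Since $\Pi A=\Pi AQ+\Pi AW(W^\top Q^\perp)$, the norm of $\Pi A$ is at most twice that of $\Pi AQ$, for both the spectral and the Frobenius norm. It remains to bound $\Pi AQ$.

(a) We have $\sigma_r(QW)\ge1/2$. Let $V$ be an orthonormal basis of the column space of $QW$, which is the row space of $AQ=(AW)(QW)^\top$. Then
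\[
AQ=AVV^\top,\qquad \sigma_r(AV)\ge1/2,\qquad \|EV\|\le2a .
\]
So $F=(A+E)V$ has $r$ columns and $\sigma_r(F)\ge1/4$. Choose $t$ attaining $b$. Because $A(Q-VV^\top)=0$,
\[
H:=(A+E)Q(A+E)^\top-tI=FF^\top+(EQE^\top-tI)-EVV^\top E^\top .
\]
Thus $\|H-FF^\top\|\le b+4a^2\le a+b$. By Weyl's inequality, all but the $r$ largest eigenvalues of $H$ have absolute value at most $a+b$, that is, $\|\Pi H\|\le a+b$. It follows in turn that $\|\Pi FF^\top\|\le2(a+b)$, that $\|\Pi F\|\le8(a+b)$, and that $\|\Pi AQ\|=\|\Pi AV\|\le10(a+b)$.

(b) Since $AQ$ has rank $r$, Weyl's inequality gives $\sigma_i(\Pi(A+E)Q)=\sigma_{r+i}(AQ+EQ)\le\sigma_i(EQ)$. Therefore
\[
\|\Pi AQ\|_F=\|\Pi AQ\|_{(r)}\le\|\Pi(A+E)Q\|_{(r)}+\|EQ\|_{(r)}\le2\|EQ\|_{(r)} .\qedhere
\]
\end{proof}

\begin{Lemma}[Projections of a Gaussian tensor]\label{lm:net}
Let $\cZ\in\R^{p_1\times p_2\times p_3}$ be standard Gaussian, let $s_1,s_2,s_3$ be positive integers, and put $d=s_1s_2s_3+\sum_jp_js_j$. For $x>0$, with probability at least $1-e^{-x}$,
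\[
\|\tk{\cZ;\Pi_1,\Pi_2,\Pi_3}\|_\HS\le2\sqrt{2(d\log17+x)}
\]
for all projections $\Pi_j$ of rank at most $s_j$.
\end{Lemma}
\begin{proof}
The left side is at most $M=\max\langle\cZ,\tk{\cS;L_1,L_2,L_3}\rangle$, where $\|\cS\|_\HS\le1$, $L_j\in\R^{p_j\times s_j}$, and $\|L_j\|\le1$. Choose a $1/8$-net of each of these four unit balls in its own norm. By the volume bound, we may do so with at most $17^d$ quadruples of net points. The form is linear in each argument, so moving the four arguments to the nets one at a time changes it by at most $4M/8$. Hence $M$ is at most twice the maximum over the nets. At each quadruple the form is a centered Gaussian of variance at most $1$, and a union bound finishes the proof.
\end{proof}

\begin{Lemma}[Gaussian least squares]\label{lm:ols}
Let $X$ be an $n\times m$ standard Gaussian matrix with $n\ge m$. For every unit vector $u$, $1/(u^\top(X^\top X)^{-1}u)\sim\chi^2_{n-m+1}$. If $z\sim N(0,I_n)$ is independent of $X$, then $(X^\top X)^{-1}X^\top z$ has the law of $g/\omega$, where $g\sim N(0,I_m)$ and $\omega\sim\chi_{n-m+1}$ are independent.
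\end{Lemma}
\begin{proof}
By rotation invariance take $u=e_1$. The reciprocal is then the squared distance from the first column of $X$ to the span of the others, which is $\chi^2_{n-m+1}$. Next, $(X^\top X)^{-1}X^\top z$ has the law of $(X^\top X)^{-1/2}g$ with $g$ independent of $X$. Conditioning on $g$ shows that its norm has the law of $\|g\|/\omega$. Both laws in the statement are rotation invariant, so they coincide.
\end{proof}

\end{document}
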